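# A SHORT PROOF OF LOCAL CONVERGENCE FOR THE SUBSPACE PRECONDITIONING ALGORITHM

Claude

*Autonomous unpublished manuscript*

Bramble, Knyazev and Pasciak proved that preconditioned subspace iteration converges linearly to the $s$ lowest eigenpairs of a symmetric positive definite operator, with a separate rate for each pair. Their theorem assumes simple eigenvalues, a suitably scaled symmetric positive definite preconditioner and a sufficiently accurate initial subspace. We give a self-contained proof of this theorem, including its constants, which rests on two short lemmas. The proof follows the distance from each exact eigenvector to the iterated subspace in a fixed shifted energy norm. It also gives smaller convergence factors under a weaker accuracy condition on the initial subspace.

## 1. Introduction.

Let $A$ be a symmetric positive definite operator on a real $N$-dimensional space $V$ with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. We write $(v,w)_A=(Av,w)$ and use $\|\cdot\|_A$ for the associated vector and operator norms. The eigenvalues of $A$ are $\lambda_1\le\dots\le\lambda_N$, with $A$-orthonormal eigenvectors $v_1,\dots,v_N$. The problem is to compute the first $s$ eigenpairs, where $s<N$ and $\lambda_s<\lambda_{s+1}$.

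In place of $A^{-1}$, the method studied here applies a symmetric positive definite preconditioner $B$. We assume throughout that, for some $\gamma\in(0,1)$,

$$|(A(I-BA)v,v)|\le\gamma(Av,v)\quad\text{for all }v\in V.\tag{1.1}$$

In the ordering of quadratic forms, this says that

$$(1-\gamma)A^{-1}\le B\le(1+\gamma)A^{-1}.\tag{1.2}$$

Since $BA$ is symmetric with respect to $(\cdot,\cdot)_A$, it also gives $\|BA\|_A\le1+\gamma<2$.

Bramble, Knyazev and Pasciak [2, Theorem 2.1] treated the case of simple eigenvalues and an accurate initial subspace. They showed that the $i$th Ritz vector converges with a factor $\bar\delta_i<1$ which is somewhat larger than

$$\delta_i=\gamma+(1-\gamma)\lambda_i/\lambda_{s+1}.$$

Their proof follows each Ritz vector from one step to the next. It must therefore control the rotation of the Ritz basis inside the subspace at every step. This takes twelve lemmas and an induction involving seven auxiliary constants.

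Later work has mainly concerned Ritz values. Neymeyr [7] and Knyazev and Neymeyr [5] obtained sharp estimates by a geometric method, without a restrictive initial condition. The proof of the underlying single vector estimate was shortened in [6] and again by Argentati, Knyazev, Neymeyr, Ovtchinnikov and Zhou [1]. Near convergence, the factor in these estimates is $\gamma+(1-\gamma)\lambda_i/\lambda_{i+1}$, so they do not recover the theorem of [2] for $i<s$. Ovtchinnikov [8] gave cluster robust estimates for groups of eigenvalues, and Zhou and Neymeyr [11], [12] gave further cluster robust estimates, including ones for individual Ritz values. We know of no proof of the theorem of [2], with its hypothesis, eigenvector bound and constants, other than the original one.

The proof given here does not follow the Ritz vectors. One step of the algorithm is a linear map on the current subspace, and we apply this map to the best approximation of $v_i$ in a suitable fixed norm. The orthogonality of the best approximation gives an exact formula for the new error. Its main term contracts by $\delta_i$, and its remainder is of third order. The gaps among $\lambda_1,\dots,\lambda_s$ play no part in the induction. They enter once, when the Ritz pairs are extracted at the end.

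Several ingredients are known. Estimating the distance from an eigenvector to the subspace before applying the Rayleigh–Ritz procedure is customary for subspace iteration without preconditioning [9], [10]. Our Lemma 3.1 is a variant of Saad's Ritz vector estimate [10]; see also [4] and [2, Lemmas 3.5 and 3.6]. The basis-free form of the block residual is the familiar gradient on the Grassmann manifold [3]. The shifted norm on the complement of $\operatorname{span}\{v_1,\dots,v_s\}$ and the spectral argument which produces $\delta_i$ come from [2, Lemma 4.1]. Our contribution is to extend that norm to all of $V$ and to prove the one step estimate for best approximations in it, Lemma 4.1. All of these ingredients are proved below in the form needed.

Section 2 recalls the algorithm and states the results. Section 3 contains the lemma on Ritz pairs, and Section 4 contains the one step estimate and the proofs of the theorems. An example in Section 5 shows that the factors $\delta_i$ cannot be lowered.

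## 2. The algorithm and its convergence estimates.

The algorithm starts from an $s$-dimensional subspace $V_s^0$. Given $V_s^n$ of dimension $s$, it computes Ritz values $\lambda_1^n\le\dots\le\lambda_s^n$ and $A$-orthonormal Ritz vectors $v_i^n\in V_s^n$ from

$$(Av_i^n,w)=\lambda_i^n(v_i^n,w)\quad\text{for all }w\in V_s^n,\tag{2.1}$$

and sets

$$V_s^{n+1}=\operatorname{span}\{v_i^n-B(Av_i^n-\lambda_i^nv_i^n):\ i=1,\dots,s\}.\tag{2.2}$$

Let $Q_s$, $P_i$ and $Q_s^n$ be the $A$-orthogonal projectors onto $V_s=\operatorname{span}\{v_1,\dots,v_s\}$, $\operatorname{span}\{v_i\}$ and $V_s^n$, respectively. The first two commute with $A$ and are also orthogonal with respect to $(\cdot,\cdot)$. For $i=1,\dots,s$, put

$$\theta_i^n=\|v_i-Q_s^nv_i\|_A,\qquad g_i=1-\lambda_i/\lambda_{s+1},$$

so that $\delta_i=1-(1-\gamma)g_i$. Note that $g_i\ge g_s>0$ and

$$\max\{\gamma,\ \lambda_i/\lambda_{s+1}\}\le\delta_i\le\delta_s<1.\tag{2.3}$$

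Finally, let

$$\Theta_n=\Big(\sum_{i=1}^s(\theta_i^n)^2\Big)^{1/2},\qquad \Delta=\max_{i=1,\dots,s}\frac{\lambda_{i+1}+\lambda_i}{\lambda_{i+1}-\lambda_i},$$

where $\Delta$ is used only when $\lambda_1<\dots<\lambda_{s+1}$. The main theorem of [2] reads as follows.

**Theorem 2.1** (Bramble, Knyazev and Pasciak). *Let $\lambda_1<\dots<\lambda_{s+1}$ and*

$$\Theta_0^2\le\frac{(1-\gamma)^2\lambda_1^4\,g_s^4}{1999\,\Delta^2\lambda_s^4}.\tag{2.4}$$

*Then every $V_s^n$ has dimension $s$ and, for $n\ge0$ and $i=1,\dots,s$,*

$$\|(I-P_i)v_i^n\|_A^2\le\frac{1.03}{g_i}\,\bar\delta_i^{2n}(\theta_i^0)^2\tag{2.5}$$

*and*

$$0\le1-\lambda_i/\lambda_i^n\le\frac{1.03}{g_i}\,\bar\delta_i^{2n}(\theta_i^0)^2,\tag{2.6}$$

*where*

$$\bar\delta_i=\delta_i+\frac{1-\delta_s}{2}\Big(\frac{\lambda_{s+1}-\lambda_s}{\lambda_{s+1}-\lambda_i}\Big)^{1/2}\frac{\lambda_i}{\lambda_s}<1.$$

We obtain it from the following stronger statement.

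**Theorem 2.2.** *(a) Let $\lambda_s<\lambda_{s+1}$ and*

$$\Theta_0^2\le\frac{(1-\gamma)g_s^2}{300}.\tag{2.7}$$

*Then every $V_s^n$ has dimension $s$ and, for $n\ge0$ and $i=1,\dots,s$,*

$$\theta_i^n\le1.01\,g_i^{-1/2}\,\delta_i^n\,\theta_i^0.\tag{2.8}$$

*(b) If, in addition, $\lambda_1<\dots<\lambda_{s+1}$ and*

$$\Theta_0^2\le\frac{g_s\lambda_1^2}{300\,\Delta^2\lambda_s^2},\tag{2.9}$$

*then, for the same $n$ and $i$,*

$$0\le1-\lambda_i/\lambda_i^n\le\|(I-P_i)v_i^n\|_A^2\le\frac{1.03}{g_i}\,\delta_i^{2n}(\theta_i^0)^2.\tag{2.10}$$

*Remark 2.1.* Corollary 2.1 of [2] shows that, under (2.4), factors arbitrarily close to $\delta_i$ apply after sufficiently many steps. Estimate (2.10) contains that corollary, since it has the factor $\delta_i$ from the first step.

*Remark 2.2.* Part (a) allows multiple or clustered eigenvalues among $\lambda_1,\dots,\lambda_s$. Both parts are local, and neither covers an arbitrary initial subspace.

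## 3. Accuracy of the Ritz pairs.

In this section and the next, $W$ is a subspace of $V$, $Q$ is the $A$-orthogonal projector onto $W$, and

$$\theta_i=\|v_i-Qv_i\|_A,\qquad\Theta=\Big(\sum_{i=1}^s\theta_i^2\Big)^{1/2}.$$

When $\dim W=s$, we denote by $(\tilde\lambda_i,\tilde v_i)$ the Ritz pairs of $W$, ordered and normalized as in (2.1).

We use two textbook facts [9]. The Courant–Fischer theorem gives $\tilde\lambda_i\ge\lambda_i$. Weyl's inequality states that the $j$th largest eigenvalues of two symmetric operators differ by at most the norm of their difference.

**Lemma 3.1.** *Let $\lambda_1<\dots<\lambda_{s+1}$, $\dim W=s$ and $\Theta^2\le\lambda_1^2/(288\,\Delta^2\lambda_s^2)$. Then, for $i=1,\dots,s$,*

$$0\le1-\lambda_i/\tilde\lambda_i\le\|(I-P_i)\tilde v_i\|_A^2\le\frac{122}{121}\,\theta_i^2.$$

*Proof.* The operators $M=A^{-1}$ and $D=Q-Q_s$ are symmetric with respect to $(\cdot,\cdot)_A$. Since $\operatorname{tr}(QQ_s)=\sum_{j\le s}\|Qv_j\|_A^2=s-\Theta^2$, we have $\|D\|_A^2\le\operatorname{tr}D^2=2\Theta^2$. As $\|M\|_A=1/\lambda_1$, it follows that

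$$2\|M\|_A\|D\|_A\le\eta\equiv\frac1{6\Delta\lambda_s}.$$

The nonzero eigenvalues of $QMQ$ and $Q_sMQ_s$ are $1/\tilde\lambda_j$ and $1/\lambda_j$, $j\le s$, respectively. The difference of these operators is $DMQ+Q_sMD$, so Weyl's inequality gives $|1/\tilde\lambda_j-1/\lambda_j|\le\eta$. For $j<s$, the definition of $\Delta$ gives

$$\frac1{\lambda_j}-\frac1{\lambda_{j+1}}\ge\frac1\Delta\Big(\frac1{\lambda_j}+\frac1{\lambda_{j+1}}\Big)\ge12\eta.$$

Hence $|1/\lambda_i-1/\tilde\lambda_j|\ge11\eta$ for $j\ne i$.

Write $v_i=\sum_jc_j\tilde v_j+e$, where $Qe=0$ and $\|e\|_A=\theta_i$. Applying $QM$, and using $Q_sM=MQ_s$, we find

$$\sum_{j=1}^s\Big(\frac1{\lambda_i}-\frac1{\tilde\lambda_j}\Big)c_j\tilde v_j=QMe=(DM-MD)e.$$

The right side has $A$-norm at most $\eta\theta_i$, so $\sum_{j\ne i}c_j^2\le\theta_i^2/121$. Therefore

$$\|(I-P_i)\tilde v_i\|_A^2=1-c_i^2=\theta_i^2+\sum_{j\ne i}c_j^2\le\frac{122}{121}\,\theta_i^2.$$

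Finally, $\|\tilde v_i\|^2=1/\tilde\lambda_i$, and $A-\lambda_iI$ annihilates $v_i$. With $y=(I-P_i)\tilde v_i$, this gives

$$0\le1-\lambda_i/\tilde\lambda_i=((A-\lambda_iI)\tilde v_i,\tilde v_i)=((A-\lambda_iI)y,y)\le\|y\|_A^2.\qquad\square$$

## 4. Convergence of the subspaces.

For $i=1,\dots,s$, define

$$H_i=A-\lambda_i(I-Q_s).$$

Each $v_j$ is an eigenvector of $H_i$. Its eigenvalue is $\lambda_j$ if $j\le s$, and $\lambda_j-\lambda_i\ge g_i\lambda_j$ if $j>s$. Thus

$$g_iA\le H_i\le A\qquad\text{and}\qquad g_iH_i^{-1}\le A^{-1}\le H_i^{-1}.\tag{4.1}$$

We measure the error of a subspace $W$ of any dimension by

$$\rho_i(W)=\min_{w\in W}|||v_i-w|||_i,\qquad\text{where }|||v|||_i=(H_iv,v)^{1/2}.$$

By (4.1),

$$g_i^{1/2}\,\theta_i\le\rho_i(W)\le\theta_i.\tag{4.2}$$

If a vector $p$ is $A$-orthogonal to $W$, the Cauchy–Schwarz inequality gives

$$\|Q_sp\|_A^2=\sum_{j=1}^s(p,v_j-Qv_j)_A^2\le\Theta^2\|p\|_A^2.\tag{4.3}$$

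In particular, if $\Theta<1$, no nonzero vector of $V_s$ is $A$-orthogonal to $W$, and so $\dim W\ge s$.

The next lemma is the main step.

**Lemma 4.1.** *Let $\dim W=s$ and $\Theta<1$, and let $W'$ result from $W$ by one step of the algorithm. Then, for $i=1,\dots,s$,*

$$\rho_i(W')\le\delta_i\,\frac{1+\Theta^2}{1-\Theta^2}\,\rho_i(W).$$

*Proof.* Write $H=H_i$ and $\rho=\rho_i(W)$. Let $\Pi$ be the projector onto $W$ which is orthogonal with respect to $(\cdot,\cdot)$. Equation (2.1) says that $\Pi A\tilde v_j=\tilde\lambda_j\tilde v_j$. By (2.2), $W'$ is therefore the image of $W$ under the linear map

$$w\mapsto w'=w-B(I-\Pi)Aw.$$

Take for $w$ the minimizer in the definition of $\rho$, and put $u=v_i-w$ and $z=Q_su$. Then $|||u|||_i=\rho$, and minimality gives $\Pi Hu=0$. Moreover,

$$(A-\lambda_iI)w=-(A-\lambda_iI)u=-Hu+\lambda_iz.$$

Applying $I-\Pi$ gives $(I-\Pi)Aw=-Hu+\lambda_i(I-\Pi)z$. Hence

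$$v_i-w'=(I-BH)u+\lambda_iBAp,\qquad\text{where }p=A^{-1}(I-\Pi)z.\tag{4.4}$$

Consider the first term. By (1.2) and (4.1),

$$(1-\delta_i)H^{-1}\le B\le(1+\gamma)H^{-1}.$$

Thus $I-BH$, which is symmetric with respect to $(H\cdot,\cdot)$, has its spectrum in $[-\gamma,\delta_i]$. Since $\gamma\le\delta_i$,

$$|||(I-BH)u|||_i\le\delta_i\,\rho.\tag{4.5}$$

For the second term, we use (4.3) twice. The vector $q=A^{-1}Hu$ is $A$-orthogonal to $W$ and satisfies $Q_sq=z$. By (4.1), $\|q\|_A^2=(A^{-1}Hu,Hu)\le\rho^2$. Hence

$$\|z\|_A\le\Theta\rho.$$

The vector $p$ is also $A$-orthogonal to $W$, and $\|Ap\|^2=((I-\Pi)z,z)=(Q_sp,z)_A$. Hence

$$\lambda_{s+1}(1-\Theta^2)\|p\|_A^2\le\lambda_{s+1}\|(I-Q_s)p\|_A^2\le\|Ap\|^2\le\Theta\,\|p\|_A\|z\|_A.$$

The last two displays, together with $\|BA\|_A<2$ and (2.3), give

$$|||\lambda_iBAp|||_i\le2\lambda_i\|p\|_A\le\frac{\lambda_i}{\lambda_{s+1}}\,\frac{2\Theta^2}{1-\Theta^2}\,\rho\le\delta_i\,\frac{2\Theta^2}{1-\Theta^2}\,\rho.\tag{4.6}$$

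Since $\rho_i(W')\le|||v_i-w'|||_i$, adding (4.5) and (4.6) proves the lemma. $\square$

*Proof of Theorem 2.2.* We show by induction on $k$ that $\dim V_s^k=s$ and

$$\rho_i(V_s^k)\le1.01\,\delta_i^k\,\theta_i^0,\qquad i=1,\dots,s.\tag{4.7}$$

By (4.2), inequality (4.7) implies (2.8) with $n=k$, and hence

$$\Theta_k^2\le1.01^2\,g_s^{-1}\,\delta_s^{2k}\,\Theta_0^2.\tag{4.8}$$

The claim holds for $k=0$ by (4.2). Suppose that it holds for all $k\le n$. Since $1-\delta_s^2\ge1-\delta_s=(1-\gamma)g_s$, (4.8) and (2.7) give

$$\sum_{k=0}^n\Theta_k^2\le\frac{1.01^2\,\Theta_0^2}{(1-\gamma)g_s^2}\le\frac{1.01^2}{300}<0.004.$$

Lemma 4.1 therefore applies to $V_s^0,\dots,V_s^n$, and

$$\prod_{k=0}^n\frac{1-\Theta_k^2}{1+\Theta_k^2}\ge\prod_{k=0}^n(1-2\Theta_k^2)\ge1-2\sum_{k=0}^n\Theta_k^2>0.992>\frac1{1.01}.$$

Combining these $n+1$ applications of the lemma with $\rho_i(V_s^0)\le\theta_i^0$ gives (4.7) for $k=n+1$. Then $\Theta_{n+1}<1$ by (4.8) and (2.7), so $\dim V_s^{n+1}\ge s$. Equality holds because $V_s^{n+1}$ is spanned by $s$ vectors. This completes the induction and proves (a).

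For (b), note that $1.01^2/300<1/288$. By (4.8) and (2.9), Lemma 3.1 applies to every $V_s^n$. Together with (2.8), it gives (2.10), because $1.01^2\cdot122/121<1.03$. $\square$

*Proof of Theorem 2.1.* The numbers $1-\gamma$, $g_s$, $\lambda_1/\lambda_s$ and $1/\Delta$ lie in $(0,1]$, so (2.4) implies both (2.7) and (2.9). Theorem 2.2 gives $\dim V_s^n=s$ and (2.10). Estimates (2.5) and (2.6) follow, since

$$\delta_i\le\bar\delta_i\le\delta_s+(1-\delta_s)/2<1.\qquad\square$$

## 5. A model example.

The following example, which is not needed for the proofs above, shows that the factor $\delta_i$ is the best possible under (1.1).

Let $\lambda_1<\dots<\lambda_{s+1}$ and $B=(1-\gamma)A^{-1}$, and fix $i\le s$. Suppose that $V_s^n$ is spanned by the vectors $v_j$ with $j\le s$, $j\ne i$, and by $v_i+t_nv_{s+1}$ with $t_n>0$. These vectors are mutually orthogonal in both inner products, so they are Ritz vectors up to normalization. Let $\mu_n$ be the Rayleigh quotient of the last one. By (2.2), $V_s^{n+1}$ has the same form, with

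$$t_{n+1}=\frac{\gamma+(1-\gamma)\mu_n/\lambda_{s+1}}{\gamma+(1-\gamma)\mu_n/\lambda_i}\;t_n.$$

Here $\Theta_n=\theta_i^n=t_n(1+t_n^2)^{-1/2}$. For small $t_0$, Theorem 2.2 applies, so $t_n\to0$ and $\mu_n\to\lambda_i$. It follows that $\theta_i^{n+1}/\theta_i^n\to\delta_i$. For large $n$ we have $\mu_n=\lambda_i^n$, and a direct calculation gives

$$\|(I-P_i)v_i^n\|_A=\theta_i^n,\qquad1-\lambda_i/\lambda_i^n=g_i(\theta_i^n)^2.$$

Thus $\delta_i$ cannot be replaced by a smaller factor in (2.8) or (2.10), even at the cost of a larger constant.
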